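\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Hard-Constrained Risk-Sensitive Schr\"odinger Bridge\\
Under Markov Feedback Is Arbitrarily Non-Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of the classical Schr\"odinger bridge is convex in the target law,
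and its duality theory depends on this. Behjoo recently showed that the
Kullback--Leibler (KL) form of the value can be lost when the mean control
energy is replaced by its entropic risk. This letter determines how much
structure is left in the hard-constrained problem. We treat Brownian dynamics
under Markov feedback, for every risk parameter $\theta>0$, every dimension and
every initial law. Along mixtures of finitely many targets the value is lower
semicontinuous, and, up to an arbitrarily small uniform error, it can be
\emph{any} lower semicontinuous function with values in $[0,\infty]$. The
targets can be taken smooth and positive, with density ratios arbitrarily close
to one. In particular, there are two targets whose mixture is reachable at
finite risk exactly when the mixing weight is rational, and no convex
divergence represents the value, even after a monotone rescaling. The proof
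rests on an approximate Pythagorean identity that holds path by path for
multiscale targets. The Markov restriction is essential: one bit of memory can
lower the value from infinity to almost zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Schr\"odinger bridge steers a diffusion between two prescribed laws at
least mean energy, and its value is a constrained KL
minimum~\cite{leonard}. Behjoo~\cite{behjoo} asked whether this remains true
when the energy $K$ is priced by the entropic risk
$\frac1\theta\log\EE e^{\theta K}$ of~\cite{jacobson,whittle}. For the
hard-constrained value $\cJ_\theta$, the least risk among Markov feedbacks
that meet both marginals, \cite[Prop.~4]{behjoo} gives a negative answer with
a proof sketch. It covers dimension one, small $\theta$, and references with
a regular endpoint law. Duality outside that regime is left open there.

Excluding KL leaves many candidates. The value might be a R\'enyi or
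$f$-divergence projection, a transport cost, or a monotone function of a linear
program. Each of these would constrain its behaviour under mixing of targets.
This letter shows that, up to an arbitrarily small error, nonnegativity and
lower semicontinuity are the only such constraints. Fix Brownian dynamics, an
initial law and $\theta>0$. Given a lower semicontinuous $F$ from the simplex
to $[0,\infty]$ and $\eps>0$, we construct targets $\nu_1,\dots,\nu_n$ with
\begin{equation}
\label{eq:main}
F(s)-\eps\;\le\;\cJ_\theta\Bigl(\sum_{i=1}^n s_i\nu_i\Bigr)\;\le\;F(s)+\eps
\qquad\text{for all mixing weights }s.
\end{equation}

The reason is that a feedback can store information only in the state. If the
target has structure at many widely separated scales, the noise erases what is
stored between one scale and the next. The controller then cannot move its cost
from one path to another, and each path pays at least an amount determined by
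its endpoint. This amount need not be convex in the target, and the entropic
risk can single out its value on one rare set of endpoints. The targets depend
on $\theta$ and oscillate rapidly. Our results concern $\cJ_\theta$ only, and
not the fixed-point value $J_\theta$ also studied in~\cite{behjoo}.

\paragraph*{Contributions}
For Brownian dynamics under Markov feedback we prove
(i) lower semicontinuity of $\cJ_\theta$, and existence of an optimal feedback
whenever it is finite (Section~\ref{sec:lsc});
(ii) an approximate pathwise Pythagorean identity for multiscale targets,
uniform over feedbacks of bounded mean energy (Section~\ref{sec:cascade});
(iii) the universality property \eqref{eq:main}, which identifies the
finite-risk sets of mixing weights as exactly the $F_\sigma$ sets and excludes
every convex dual for every $\theta>0$ (Section~\ref{sec:main}); and
(iv) an infinite gap between feedback and control with one bit of memory
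(Section~\ref{sec:memory}).

\paragraph*{Related work}
The closest result is the one of~\cite{behjoo} just described. Cherian, Isik
and Halder~\cite{cherian} pose the hard problem over Markov feedbacks for
Gaussian endpoints and solve an associated Riccati system near $\theta=0$. In
Markov decision processes it is known that remembering the accumulated cost can
help under risk criteria~\cite{mannor,bauerle}, and that augmenting the state
leads to convex formulations~\cite{haskell}. Linear programs for long-run
risk-sensitive costs appear in~\cite{borkarLP}. We know of no earlier result of
the type \eqref{eq:main}. Several tools are borrowed. Closedness of the class
of Markov controls is due to Borkar for bounded drifts~\cite{borkar}, and
Section~\ref{sec:lsc} adapts that idea to finite energy. Our targets are
adaptive Riesz products~\cite[Ch.~V]{zygmund}. Replacing independent angles by
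rapidly increasing frequencies is the transference device
of~\cite{bourgain}. The Pythagorean identity in the mean is
Csisz\'ar's~\cite{csiszar}.

\section{Preliminaries: feedback and the hard value}
\label{sec:prelim}

Fix $d\ge1$ and a probability measure $\mu_0$ on $\RR^d$. A \emph{feedback} is
a Borel map $u:[0,1]\times\RR^d\to\RR^d$ for which
\begin{equation}
\label{eq:sde}
dX_t=u_t(X_t)\,dt+dW_t,\qquad X_0\sim\mu_0,
\end{equation}
has a weak solution with $\EE K<\infty$, where
$K_{r,t}:=\frac12\int_r^t|u_\tau(X_\tau)|^2d\tau$ and $K:=K_{0,1}$. This is the
control class of~\cite{behjoo}, with zero prior drift, unit noise and no
potential. For $\theta>0$ the \emph{hard value} of a target $\mu$ is
\begin{equation}
\label{eq:value}
\cJ_\theta(\mu):=\inf\Bigl\{\tfrac1\theta\log\EE e^{\theta K}:\
u\text{ a feedback},\ X_1\sim\mu\Bigr\},
\end{equation}
with $\inf\emptyset=\infty$. The classical value $\cJ_0$ is the infimum of
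$\EE K$ over the same set.

We identify measures with their densities. The uncontrolled marginal
$\gamma_t:=\mu_0*\cN(0,tI_d)$ is smooth and positive for $t>0$, and
$\gamma:=\gamma_1$. We write $\ee$ for the first basis vector of $\RR^d$,
$(\cF_t)$ for the filtration of $X$, and $\Delta$ for the simplex of
probability vectors in $\RR^n$, with $n\ge2$ fixed. The Laplacian is written
$\nabla^2$.

Three standard facts will be used. First, by Girsanov's
theorem~\cite[Ch.~7]{liptser}, the law of $X$ has density
$\one_{\{K<\infty\}}\exp(\int_0^1u\cdot dX-K)$ with respect to the uncontrolled
law. This density factorises at every time $t$ into functionals of $X_{[0,t]}$
and $X_{[t,1]}$, so $X$ is a Markov process. Second, the law of $X_{[0,t]}$ has
relative entropy $\EE K_{r,t}$ with respect to the law obtained by switching
the control off at time $r$. Pinsker's inequality therefore gives
\begin{equation}
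\label{eq:pinsker}
\bigl|\EE[Hg(X_t)]-\EE[Hg(X_r+W_t-W_r)]\bigr|\le\sqrt{2\EE K_{r,t}}
\end{equation}
for $\cF_r$-measurable $H$ and Borel $g$ with $|H|,|g|\le1$. Third, the Doob
and Cauchy--Schwarz inequalities give
\begin{equation}
\label{eq:move}
\EE\sup_{t\ge r}|X_t-X_r|\le\bigl(2\sqrt d+\sqrt{2\EE K}\bigr)\sqrt{1-r}.
\end{equation}

\section{The hard value is lower semicontinuous}
\label{sec:lsc}

At $\theta=0$ a limiting control can be replaced by its Markovian
projection~\cite{gyongy}, which does not increase the mean energy. For
$\theta>0$ the projection can increase the risk, so we show that the limit is
already a feedback.

\begin{proposition}[Semicontinuity and existence]
\label{prop:lsc}
For every $\theta\ge0$, the map $\mu\mapsto\cJ_\theta(\mu)$ is lower
semicontinuous under weak convergence. The infimum is attained whenever it is
finite.
\end{proposition}

\begin{proof}
Let $u^j$ be feedbacks whose terminal laws converge weakly to $\mu$ and whose
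risks converge to $J<\infty$. It suffices to find a feedback with terminal law
$\mu$ and risk at most $J$. By Jensen's inequality we may assume
$\EE K^j\le M$ for a constant $M$.

\emph{Step 1: a limit control.} Put $A^j_t:=\int_0^tu^j_\tau(X^j_\tau)d\tau$.
The energy bound makes $(X^j,A^j)$ tight in $C([0,1];\RR^{2d})$. Along a
subsequence it converges in law to a pair $(X,A)$ with $X_0\sim\mu_0$ and
$X_1\sim\mu$, and $X-X_0-A$ is a Brownian motion in the filtration of $(X,A)$.
The energy of a path is lower semicontinuous under uniform convergence. Hence
$A$ is absolutely continuous and $\frac12\int_0^1|\dot A|^2dt$ has risk at most
$J$.

\emph{Step 2: the densities converge strongly.} Fix $r<1$ and a continuous
functional $H$, with values in $[0,1]$, of the pair up to time $r$. For $t>r$
let $q^j_t$ be the density of $\EE[H(X^j,A^j);X^j_t\in\cdot\,]$. By
\eqref{eq:pinsker} and Cauchy--Schwarz,
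\[
\int_{r+\tau}^1\bigl\|q^j_t-q^j_{t-\tau}*\cN(0,\tau I_d)\bigr\|_{L^1}\,dt
\le\sqrt{2M\tau}.
\]
For fixed $t$ and $\tau$ the convolutions converge in $L^1$ as $j\to\infty$, by
weak convergence and Scheff\'e's lemma. Since $\tau$ is arbitrary and
$\|q^j_t\|_{L^1}\le1$, the sequence $q^j$ is Cauchy in
$L^1((r,1)\times\RR^d)$. Its limit $q$ is the corresponding density for
$(X,A)$. Write $p^j\to p$ for the case $r=0$, $H=1$.

\emph{Step 3: the limit is a feedback.} The functions $u^j\sqrt{p^j}$ are
bounded in $L^2(dt\,dx)$. Along a further subsequence, independent of $H$, they
converge weakly to some $g$. Set $u:=g/\sqrt p$ on $\{p>0\}$ and $u:=0$
elsewhere. With $0/0:=0$ we have $0\le q^j/\sqrt{p^j}\le\sqrt{p^j}$, so Step~2
and generalised dominated convergence give $q^j/\sqrt{p^j}\to q/\sqrt p$ in
$L^2$. As $A^j_t$ is bounded in mean square,
\[
\EE[H(A_t-A_r)]=\lim_j\int_r^t\!\!\int u^jq^j=\int_r^t\!\!\int uq
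=\EE\Bigl[H\int_r^tu_\tau(X_\tau)\,d\tau\Bigr].
\]
Thus $A_t-\int_0^tu_\tau(X_\tau)d\tau$ is a continuous martingale of finite
variation started at zero, and it vanishes.
\end{proof}

\section{A feedback pays path by path}
\label{sec:cascade}

We now construct targets for which \eqref{eq:value} can be evaluated to any
accuracy. There are three steps. A feedback cannot predict the fine structure
of its endpoint (Lemma~\ref{lem:forget}). For a multiscale target this bounds
its energy from below on almost all paths
(Proposition~\ref{prop:pythagoras}). An explicit feedback nearly attains the
bound (Lemma~\ref{lem:explicit}).

\subsection{A feedback forgets}
The next lemma is the only place where the lower bound uses the Markov
property.

\begin{lemma}[Uniform forgetting]
\label{lem:forget}
Let $t_0\in[0,1)$, $M\ge1$ and $\eps>0$. There is a partition $\mathcal D$ of
$\RR^d$ into dyadic cubes of equal side such that
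\begin{equation}
\label{eq:forget}
\EE\bigl|\EE[\phi(X_1)\mid\cF_{t_0}]\bigr|
\le\sum_{C\in\mathcal D}\Bigl|\int_C\phi\,d\mu\Bigr|+\eps
\end{equation}
for every Borel $\phi$ with $|\phi|\le1$ and every feedback with $\EE K\le M$,
where $\mu$ is the law of $X_1$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,\frac12)$. Implied constants depend only on $d$ and $M$.
Define $r_j$ by $1-r_j=\delta^{6j}(1-t_0)$ for
$0\le j\le\lceil M/\delta^2\rceil$. One of the windows
$[r,t]=[r_{j-1},r_j]$ has $\EE K_{r,t}\le\delta^2$. For this window use the
dyadic cubes whose side $\ell$ satisfies
$\delta\sqrt{1-r}\le\ell<2\delta\sqrt{1-r}$.

If $|g|\le2$ and $g$ has zero Lebesgue mean on every cube, then
\begin{equation}
\label{eq:flat}
\EE\bigl|\EE[g(X_t)\mid\cF_r]\bigr|=O(\delta).
\end{equation}
Indeed, by \eqref{eq:pinsker} we may replace $X_t$ by $X_r+W_t-W_r$. By the
$L^1$ Poincar\'e inequality, any density $\cN(x,(t-r)I_d)$ is within
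$O(\ell/\sqrt{t-r})=O(\delta)$ in $L^1$ of its cube averages.

By the Markov property, $\EE[\phi(X_1)\mid\cF_t]=h(X_t)$ for a Borel $h$ with
$|h|\le1$. Let $\bar h$ be the function of cube averages of $h$, and let
$\varsigma:=\operatorname{sign}\bar h$. Applying \eqref{eq:flat} to $h-\bar h$
and then to $\varsigma(h-\bar h)$ gives
\[
\EE\bigl|\EE[\phi(X_1)\mid\cF_{t_0}]\bigr|
\le\EE[(\varsigma\bar h)(X_t)]+O(\delta)
=\EE[(\varsigma h)(X_t)]+O(\delta)
=\EE[\varsigma(X_t)\phi(X_1)]+O(\delta).
\]
The probability that $X_t$ is within $\delta\ell$ of a cube boundary is
$O(\delta)$, by \eqref{eq:flat} for the centred indicator of that set. Also
$\PP(|X_1-X_t|\ge\delta\ell)=O(\delta)$ by \eqref{eq:move}, since
$\sqrt{1-t}\le\delta^2\ell$. We may therefore replace $\varsigma(X_t)$ by
$\varsigma(X_1)$, which gives \eqref{eq:forget} for these cubes with error
$O(\delta)$. Refining the partition does not decrease the sum. Take $\delta$
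small, and let $\mathcal D$ be the finest of the finitely many partitions that
can occur.
\end{proof}

\subsection{Cascades and their targets}
Let $y=(y_1,\dots,y_N)$ be uniform on $(\RR/2\pi\mathbb Z)^N$, and write
$\langle\cdot\rangle$ for the average over $y$. The variables
$\xi_k:=\sqrt2\cos y_k$ are independent, with
$\langle\xi_k\rangle=\langle\xi_k^3\rangle=0$ and $\langle\xi_k^2\rangle=1$.

\begin{definition}[Cascade]
\label{def:cascade}
Let $0<\eta\le\frac18$ and $B\ge1$. An \emph{$(\eta,B)$-cascade} is a family of
Borel functions $b^i_k(y_1,\dots,y_{k-1})$, $i\le n$, $k\le N$, such that
$|b^i_k|\le\beta_k$ for constants $\beta_k\le\eta$ with $\sum_k\beta_k^2\le B$.
Put $Z^i_k:=\prod_{j\le k}(1+b^i_j\xi_j)$ and, for $s\in\Delta$,
\begin{equation}
\label{eq:mix}
Z^s_k:=\sum_is_iZ^i_k,\qquad
b^s_k:=\sum_i\frac{s_iZ^i_{k-1}}{Z^s_{k-1}}\,b^i_k,\qquad
\Xi^s:=\frac12\sum_k(b^s_k)^2 .
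\end{equation}
The \emph{profile} of the cascade is
$\Psi(s):=\langle Z^s_N(e^{\theta\Xi^s}-1)\rangle$.
\end{definition}

Each $Z^s$ is a positive martingale of mean one, and
$Z^s_k=Z^s_{k-1}(1+b^s_k\xi_k)$.

For the rest of this section fix a cascade with smooth coefficients, a number
$M\ge2B$, an open unit cube $I$, and $\zeta\in C_c^\infty(I)$ with
$0\le\zeta\le1$. Suppressing $s$, localise the cascade by
\[
Z_k(x,y):=1-\zeta(x)+\zeta(x)Z^s_k(y),\qquad
b_k:=\frac{\zeta Z^s_{k-1}b^s_k}{Z_{k-1}},\qquad
\Xi:=\frac12\sum_kb_k^2 .
\]
Again $Z_k=Z_{k-1}(1+b_k\xi_k)$ and $|b_k|\le\beta_k$. Moreover $b_k=0$ where
$\zeta=0$.

Choose frequencies $\omega_1,\dots,\omega_N$ and times
$0<t_1<\dots<t_N<t_{N+1}:=1$. For a function $g(x,y)$ write
$g^\omega(x):=g(x,\omega_1\ee\cdot x,\dots,\omega_N\ee\cdot x)$. The target is
\begin{equation}
\label{eq:target}
\mu_s:=\gamma+\sum_k\partial_\ee S_k,\qquad
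S_k(x):=\frac{\sqrt2}{\omega_k}\,\gamma(x)\,(Z_{k-1}b_k)^\omega(x)\,
\sin(\omega_k\ee\cdot x).
\end{equation}
It is smooth, affine in $s$, has total mass one, and equals $\gamma$ off the
support of $\zeta$. Let $\cU_s$ be the set of feedbacks with $\EE K\le M$ whose
terminal law agrees with $\mu_s$ on $I$.

The parameters are chosen in the order $t_1,\omega_1,\dots,t_N,\omega_N$, each
sufficiently extreme given the earlier ones. Precisely, a quantity is $o(1)$ if
the supremum of its absolute value over $s\in\Delta$, over $u\in\cU_s$ and over
any free variables $t,x$ vanishes under
\[
\limsup_{t_1\uparrow1}\ \limsup_{\omega_1\to\infty}\ \cdots\
\limsup_{t_N\uparrow1}\ \limsup_{\omega_N\to\infty}.
\]
For random variables we take the $L^1$ norm first. Finitely many $o(1)$ terms
can be made small simultaneously, with $t_1$ as close to $1$ as desired.

Since $(Z_{k-1}b_k)^\omega$ involves only $\omega_1,\dots,\omega_{k-1}$,
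\begin{equation}
\label{eq:target-approx}
\partial_\ee S_k=\gamma\,(Z_{k-1}b_k\xi_k)^\omega+o(1),\qquad
\mu_s=\gamma Z_N^\omega+o(1).
\end{equation}
In particular $\mu_s$ is positive for such parameters. We also use
\emph{periodic averaging}: in the integral over a cube of $g^\omega$, with $g$
continuous, sending $\omega_N,\dots,\omega_k$ to infinity in turn replaces $g$
by its average over $y_k,\dots,y_N$. For our integrands, which are jointly
continuous in $(s,x,y)$, the convergence is uniform in $s$.

\subsection{The pathwise identity}
Define
\[
\lambda_k(t):=e^{-\omega_k^2(1-t)/2},\qquad
m_k(t,x):=\sqrt2\,\lambda_k(t)\cos(\omega_k\ee\cdot x),\qquad
\sigma_k:=\partial_\ee m_k .
\]
Then $(\partial_t+\frac12\nabla^2)m_k=0$, $m_k(1,\cdot)=\xi_k^\omega$, and
$\int_0^1\sup_x\sigma_k^2\,dt\le2$. Put $\hat b_k:=b_k^\omega(X_{t_k})$. The
\emph{model drift} is $v_t:=\hat b_k\sigma_k(t,X_t)\ee$ on $[t_k,t_{k+1})$, and
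$v_t:=0$ before $t_1$.

\begin{proposition}[Pathwise Pythagoras]
\label{prop:pythagoras}
For $u\in\cU_s$,
\begin{equation}
\label{eq:pythagoras}
\EE\Bigl|K-\Xi^\omega(X_1)-\frac12\int_0^1|u_t(X_t)-v_t|^2dt\Bigr|
\le7\eta\sqrt{BM}+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Write $\EE_k:=\EE[\,\cdot\mid\cF_{t_k}]$ and $K_k:=K_{t_k,t_{k+1}}$.

\emph{Step 1: two conditional moments.} The Lipschitz constant of $b_k^\omega$
is fixed before $t_k$ is chosen, so \eqref{eq:move} gives
\begin{equation}
\label{eq:freeze}
\sup_{t\ge t_k}|b_k^\omega(X_t)-\hat b_k|=o(1).
\end{equation}
Let $\phi$ be either $b_k(\xi_k-b_k)$ or $b_k^2(\xi_k^2-1)$. Then $|\phi|\le1$,
$\phi$ vanishes for $x\notin I$, and $\phi Z_N$ has average zero over
$y_k,\dots,y_N$. Apply Lemma~\ref{lem:forget} to $\phi^\omega$ at time $t_k$,
with an arbitrary tolerance. In the resulting sum, replacing the terminal law
by $\gamma Z_N^\omega$ costs at most
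$\|\mu_s-\gamma Z_N^\omega\|_{L^1(I)}=o(1)$. The partition is fixed before
$\omega_k$ is chosen, and finitely many of its cubes meet $I$. The sum
therefore tends to zero by periodic averaging, and
$\EE_k\phi^\omega(X_1)=o(1)$. With \eqref{eq:freeze} this reads
\begin{equation}
\label{eq:moments}
\hat b_k\,\EE_k[\xi_k^\omega(X_1)]=\hat b_k^2+o(1),\qquad
\hat b_k^2\,\EE_k[\xi_k^\omega(X_1)^2]=\hat b_k^2+o(1).
\end{equation}

\emph{Step 2: one scale.} Along the path, set
\[
D_k:=\int_{t_k}^{t_{k+1}}\sigma_k\,\ee\cdot u\,dt,\qquad
V_k:=\int_{t_k}^{t_{k+1}}\sigma_k^2\,dt,\qquad
Y_k:=\hat b_kD_k-\tfrac12\hat b_k^2V_k .
\]
We have $V_k\le2$ and $\int_{t_k}^{t_{k+1}}|\sigma_k||u|\,dt\le2\sqrt{K_k}$. The
process $m_k(t,X_t)$ is bounded by $\sqrt2$ and has differential
$\sigma_k\,\ee\cdot(u\,dt+dW)$. It is $o(1)$ at time $t_k$ and equals
$\xi_k^\omega(X_1)+o(1)$ at time $t_{k+1}$. It\^o's formula for $m_k$ and
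$m_k^2$ gives
\[
\EE_kD_k=\EE_k[\xi_k^\omega(X_1)]+o(1),\qquad
\EE_kV_k=\EE_k[\xi_k^\omega(X_1)^2]
-2\,\EE_k\!\int_{t_k}^{t_{k+1}}\!m_k\sigma_k\,\ee\cdot u\,dt+o(1).
\]
The integral is at most $3\sqrt{K_k}$ in absolute value. Hence, by
\eqref{eq:moments},
\begin{equation}
\label{eq:one-scale}
\EE\bigl|\EE_kY_k-\tfrac12\hat b_k^2\bigr|\le3\beta_k^2\sqrt{\EE K_k}+o(1).
\end{equation}

\emph{Step 3: summing the scales.} Expanding the square gives
$\sum_kY_k=K-\frac12\int_0^1|u-v|^2dt$. By \eqref{eq:freeze},
$\frac12\sum_k\hat b_k^2=\Xi^\omega(X_1)+o(1)$. By Cauchy--Schwarz, the errors
in \eqref{eq:one-scale} sum to at most $3\eta\sqrt{BM}+o(1)$. Finally, the
$Y_k-\EE_kY_k$ are martingale differences, so
\[
\EE\Bigl(\sum_k(Y_k-\EE_kY_k)\Bigr)^2\le\sum_k\EE Y_k^2
\le\sum_k\bigl(8\beta_k^2\,\EE K_k+2\beta_k^4\bigr)\le10\eta^2BM .
\]
As $3+\sqrt{10}<7$, this proves \eqref{eq:pythagoras}.
\end{proof}

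\subsection{A feedback that attains the bound}
For a function of $(t,x)$ put
$\|g\|_*:=(\int_0^1\sup_x|g(t,x)|^2dt)^{1/2}$. A feedback $u$ has
$K\le\frac12\|u\|_*^2$ on every path.

\begin{lemma}[Explicit feedback]
\label{lem:explicit}
For sufficiently extreme parameters and every $s\in\Delta$, there is a smooth
feedback $\bar u\in\cU_s$, supported in
$[t_1,1]\times\operatorname{supp}\zeta$, with terminal law $\mu_s$. Its
marginals equal $\gamma_t$ off $\operatorname{supp}\zeta$, and
\begin{equation}
\label{eq:explicit}
\tfrac12\|\bar u\|_*^2\le2B,\qquad
\EE|K-\Xi^\omega(X_1)|\le8\eta\sqrt{BM}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_k:[0,1]\to[0,1]$ be a smooth function, depending only on $t_k$, that
is zero on $[0,t_k]$ and one on $[\frac12(1+t_k),1]$. Put
$a_k:=\chi_k\lambda_k$ and
\[
p_t:=\gamma_t+\sum_ka_k\,\partial_\ee S_k,\qquad
j_k:=\tfrac12a_k\nabla^2S_k-\dot a_kS_k,\qquad
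\bar u:=\frac{\ee}{p}\sum_kj_k .
\]
On $[t_k,t_{k+1}]$ we have $a_l=1+o(1)$ for $l<k$ and $a_l=0$ for $l>k$. By
\eqref{eq:target-approx},
\begin{equation}
\label{eq:p-approx}
p_t/\gamma=\bigl(Z_{k-1}(1+a_kb_k\xi_k)\bigr)^\omega+o(1)
\qquad\text{on }[t_k,t_{k+1}]\times I .
\end{equation}
So $p$ is bounded below on $[t_1,1]\times I$ by a positive constant independent
of the parameters, and $\bar u$ is smooth and compactly supported. By
construction $\partial_tp=\frac12\nabla^2p-\nabla\cdot(\bar up)$, with
$p_t=\gamma_t$ for $t\le t_1$ and $p_1=\mu_s$. Uniqueness for the
Fokker--Planck equation with such a drift shows that $X_t\sim p_t$.

With constants that depend only on parameters chosen before $\omega_k$, we have
$\nabla^2S_k=-\omega_k^2S_k+O(1)$ and
$\dot a_k=\frac12\omega_k^2a_k+O(\lambda_k)$. Therefore
\[
j_k=\chi_k\,\gamma\,(Z_{k-1}b_k)^\omega\sigma_k+O(\lambda_k).
\]
Each of $\|\lambda_k\|_*$ and $\|(1-\chi_k)\sigma_k\|_*$ tends to zero as
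$\omega_k\to\infty$, and $\|\one_{[t_{k+1},1]}\sigma_k\|_*=o(1)$. Dividing by
\eqref{eq:p-approx} gives
\[
\Bigl\|\bar u-\ee\sum_k\one_{[t_k,t_{k+1})}
\frac{b_k^\omega\sigma_k}{1+a_kb_k^\omega\xi_k^\omega}\Bigr\|_*=o(1).
\]
Since $\eta\le\frac18$, we have
$|(1+a_kb_k^\omega\xi_k^\omega)^{-1}-1|\le2\eta$. It follows that
$\frac12\|\bar u\|_*^2\le(1+2\eta)^2B+o(1)$, which is at most $2B\le M$ for
extreme parameters. Thus $\bar u\in\cU_s$. With \eqref{eq:freeze} it also
follows that $\frac12\EE\int_0^1|\bar u-v|^2dt\le4\eta^2B+o(1)$. Insert this in
\eqref{eq:pythagoras} and use $4\eta^2B\le\eta\sqrt{BM}$.
\end{proof}

\section{The hard value has no convex dual}
\label{sec:main}

Fix $\theta>0$. We first design a cascade whose rescaled profile is close to a
prescribed positive continuous function. We then place it in a distant cube.
Infinitely many such cubes produce the lower semicontinuous functions.

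\subsection{Every continuous profile can be approximated}
The $n$ components of the cascade will share a large drift and differ by small
ones. The cross term in the energy is then a line integral along the path of
their log-likelihoods. A final expensive phase, run only if this path has
followed a chosen loop, makes that loop dominate the risk.

\begin{lemma}[Design of the profile]
\label{lem:design}
Let $G:\Delta\to(0,\infty)$ be continuous and $\eps\in(0,1)$. There are
$w_0\in(0,1)$ and $B_0\ge1$ with the following property. For all $w\in(0,w_0)$
and $\eta\in(0,\frac18]$ there is a smooth $(\eta,B)$-cascade, with
$B=B_0+\frac2\theta\log\frac1w$, such that
\[
\sup_{s\in\Delta}|w\Psi(s)-G(s)|\le\eps,\qquad
Z^i_N\le e^{\eps}Z^{i'}_N\quad\text{for all }i,i' .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the loop.} For $h\in\RR^n$ put
$L(s,h):=\log\sum_is_ie^{h_i}$. The constants and the functions $L(\cdot,h)$
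with $\|h\|_\infty\le\eps/4$ span a dense subspace of $C(\Delta)$. Indeed,
$L(s,h)=\log(1+s\cdot z)$ with $z_i=e^{h_i}-1$. Expanding at $z=0$ shows that a
signed measure annihilating all these functions annihilates every polynomial,
and so is zero.

Fix $\delta>0$ with $(e^{2\delta}-1)\max G\le\eps/3$. Consider a path
$h:[0,m]\to[-\eps/4,\eps/4]^n$ that is linear between integers, with
$h(0)=h(m)=0$, and a function $c$ equal to a constant $c_l$ on each $(l-1,l]$.
We take $\dot h$ left-continuous. Summation by parts gives
\[
\Gamma(s):=\int_0^mc(r)\,\frac{d}{dr}L(s,h(r))\,dr
=\sum_{l=1}^{m-1}(c_l-c_{l+1})L(s,h(l)).
\]
By density we can choose $m$, $h$, $c$ and $g_0\in\RR$ so that
$|\log G-g_0-\theta\Gamma|\le\delta$ on $\Delta$. Implied constants below
depend only on $m$, $h$ and $c$.

\emph{Step 2: the cascade.} Take $\Lambda$ large, an integer
$N_0\ge\Lambda^8$, and $A\ge0$. Put $r_k:=k/N_0$ and $N:=(m+1)N_0$. For
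$k\le mN_0$ let $T_k$ be the event that
\begin{equation}
\label{eq:tube}
\Bigl|\frac1{\sqrt{N_0}}\sum_{j\le k'}\xi_j
-\Lambda\int_0^{r_{k'}}(c+1)\,dr\Bigr|\le1,\qquad
\Bigl|\frac1{N_0}\sum_{j\le k'}\xi_j^2-r_{k'}\Bigr|\le\frac1\Lambda
\qquad\text{for all }k'\le k .
\end{equation}
With $T:=T_{mN_0}$, define
\[
b^i_k:=\begin{cases}
N_0^{-1/2}\bigl(\Lambda c(r_k)+\Lambda^{-1}\dot h_i(r_k)\bigr)\one_{T_{k-1}},
& k\le mN_0,\\[2pt]
(2A/N_0)^{1/2}\,\one_T, & mN_0<k\le N .
\end{cases}
\]
We may take $\beta_k=O(\Lambda N_0^{-1/2})$ in the first phase and
$\beta_k=(2A/N_0)^{1/2}$ in the second. Then
$\sum_k\beta_k^2\le O(\Lambda^2)+2A$.

\emph{Step 3: the log-likelihoods follow the loop.} Let $k\le mN_0$. On
$T_{k-1}$ the bounds \eqref{eq:tube} also hold at $k'=k$ once their right sides
are doubled. Expand $\log(1+b^i_j\xi_j)$ to second order. The cubic remainders
sum to $O(\Lambda^3N_0^{-1/2})=O(\Lambda^{-1})$, so
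\[
\log Z^i_k=U_k+\frac1{\Lambda\sqrt{N_0}}\sum_{j\le k}\dot h_i(r_j)\xi_j
-\frac1{N_0}\sum_{j\le k}c(r_j)\dot h_i(r_j)\xi_j^2+O(\Lambda^{-1}).
\]
Here
$U_k:=\sum_{j\le k}\bigl(\Lambda N_0^{-1/2}c(r_j)\xi_j
-\frac12\Lambda^2N_0^{-1}c(r_j)^2\xi_j^2\bigr)$ does not depend on $i$. The
functions $c$ and $\dot h$ have $m$ constant pieces. By \eqref{eq:tube}, the
two normalised sums in the display equal $\int_0^{r_k}(c+1)\dot h_i\,dr$ and
$\int_0^{r_k}c\,\dot h_i\,dr$ up to $O(\Lambda^{-1})$. Hence
\begin{equation}
\label{eq:loop}
\log Z^i_k=U_k+h_i(r_k)+O(\Lambda^{-1}),\qquad U_k=O(\Lambda^2)
\qquad\text{on }T_{k-1}.
\end{equation}
The ratios $Z^i/Z^{i'}$ do not change after \eqref{eq:tube} first fails, nor
during the second phase. So
$|\log(Z^i_N/Z^{i'}_N)|\le\eps/2+O(\Lambda^{-1})\le\eps$ everywhere, for large
$\Lambda$.

On $T$, \eqref{eq:mix} and \eqref{eq:loop} give, for $k\le mN_0$ and
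$r\in(r_{k-1},r_k)$,
\[
\sqrt{N_0}\,b^s_k=\Lambda c(r)
+\Lambda^{-1}\Bigl(\frac{d}{dr}L(s,h(r))+O(\Lambda^{-1})\Bigr).
\]
Square and sum, and put $A_0:=\frac12\Lambda^2\sum_lc_l^2$. Using also
$h(m)=0$, we obtain, uniformly in $s$,
\begin{equation}
\label{eq:on-tube}
\Xi^s=A+A_0+\Gamma(s)+O(\Lambda^{-1}),\qquad
Z^s_N=Z^1_N\,e^{O(1/\Lambda)}\qquad\text{on }T .
\end{equation}

\emph{Step 4: tuning the last phase.} The number
$\varrho:=\langle Z^1_N\one_T\rangle=\langle Z^1_{mN_0}\one_T\rangle\le1$ does
not depend on $A$. By \eqref{eq:on-tube} we can fix $\Lambda$ so large that
\[
e^{-2\delta}G(s)\le
\frac{\langle Z^s_Ne^{\theta\Xi^s}\one_T\rangle}
{\varrho\,e^{\theta(A+A_0)-g_0}}\le e^{2\delta}G(s).
\]
The probability of $T$ stays bounded away from zero as $N_0\to\infty$, by
Donsker's theorem, the full support of Wiener measure and the law of large
numbers. By \eqref{eq:loop}, so does $\varrho$. Choose $A$ to satisfy
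$w\varrho\,e^{\theta(A+A_0)-g_0}=1$. There are $w_0$ and $A_1$, independent of
$N_0$, such that $0\le A\le A_1+\frac1\theta\log\frac1w$ for all $w<w_0$ and
all large $N_0$. This gives the stated form of $B$.

Off $T$ we have $\Xi^s=O(\Lambda^2)$. Thus $\Psi(s)$ differs from
$\langle Z^s_Ne^{\theta\Xi^s}\one_T\rangle$ by at most a constant independent
of $s$, $w$ and $N_0$. After decreasing $w_0$ we get $|w\Psi-G|\le2\eps/3$. For
given $w$ and $\eta$, take $N_0$ so large that all $\beta_k\le\eta$.

\emph{Step 5: smoothing.} Convolve every $Z^i_k$, in each variable, with one
smooth even probability density on the circle. The increment
$Z^i_{k-1}b^i_k\xi_k$ remains a multiple of $\xi_k$. Its new coefficient is the
convolution of $Z^i_{k-1}b^i_k$ times the first Fourier coefficient of the
kernel, which lies in $[-1,1]$. The inequalities
$|Z^i_{k-1}b^i_k|\le\beta_kZ^i_{k-1}$ and $Z^i_N\le e^\eps Z^{i'}_N$ are
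therefore preserved, and we obtain a smooth $(\eta,B)$-cascade. As the kernel
concentrates, all coefficients converge boundedly in measure, so $\Psi$
converges uniformly on $\Delta$. Choose a kernel for which $w\Psi$ changes by
at most $\eps/3$.
\end{proof}

\subsection{One cube}
\begin{proposition}[Building block]
\label{prop:block}
Let $G:\Delta\to(0,\infty)$ be continuous and $\eps\in(0,1)$. There are
$w_0,C_0>0$ with the following property. Let $I$ be an open unit cube with
$w:=\gamma(I)<w_0$, and let $M<\infty$ and $t_*<1$. Then there are a compact
set $I'\subset I$ and smooth positive probability densities $\mu_s$, affine in
$s\in\Delta$ and equal to $\gamma$ off $I'$, such that
$\mu_s\le e^\eps\mu_{s'}$ for all $s,s'$, and for every $s$:

(i) each feedback with $\EE K\le M$ whose terminal law agrees with $\mu_s$ on
$I$ satisfies
\[
\EE[e^{\theta K}-1;\,X_1\in I]\ge G(s)-\eps;
\]

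(ii) some smooth feedback $\bar u$ supported in $[t_*,1]\times I'$ has terminal
law $\mu_s$, has marginals equal to $\gamma_t$ off $I'$, and satisfies
\[
\EE e^{\theta K}-1\le G(s)+\eps,\qquad \EE K\le\eps,\qquad
e^{\theta\|\bar u\|_*^2/2}\le C_0w^{-4}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:design} with $\eps/2$. Decrease $w_0$ so that $wB\le\eps$
for $w<w_0$, and put $C_0:=e^{2\theta B_0}$, so that
$e^{2\theta B}=C_0w^{-4}$. We may assume $M\ge2B$. Take the cascade for a small
$\eta$, choose $\zeta$ with $\gamma(I\setminus\{\zeta=1\})\le\eta$, put
$I':=\operatorname{supp}\zeta$, and define $\mu_s$ by \eqref{eq:target}.
Implied constants now depend only on $\theta$, $B$ and $M$.

By \eqref{eq:target-approx} and periodic averaging, every $u\in\cU_s$ satisfies
\begin{equation}
\label{eq:profile}
\EE\bigl[e^{\theta\Xi^\omega(X_1)}-1\bigr]
=\int_I\gamma\,\langle Z_N(e^{\theta\Xi}-1)\rangle\,dx+o(1)
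=w\Psi(s)+O(\eta)+o(1).
\end{equation}
Here we used that the inner average equals $\Psi(s)$ where $\zeta=1$, and that
both lie in $[0,e^{\theta B}]$. Since $\Xi\le B$, and $\Xi=0$ off $I$,
\[
\EE[e^{\theta K}-1;\,X_1\in I]
\ge\EE\bigl[e^{\theta\Xi^\omega(X_1)}-1\bigr]
-\theta e^{\theta B}\,\EE\bigl(\Xi^\omega(X_1)-K\bigr)^+ .
\]
The last term is $O(\eta)+o(1)$ by Proposition~\ref{prop:pythagoras}.

For the feedback of Lemma~\ref{lem:explicit}, both $K$ and $\Xi^\omega(X_1)$
lie in $[0,2B]$. So \eqref{eq:explicit}, \eqref{eq:profile} and $\mu_s(I)=w$
give
\[
\EE e^{\theta K}-1=w\Psi(s)+O(\eta)+o(1),\qquad
\EE K\le\tfrac12wB+O(\eta)+o(1).
\]
Choose $\eta$, and then the times and frequencies with $t_1>t_*$, so that each
total error is at most $\eps/2$. This gives (i) and (ii). The ratio bound
follows from \eqref{eq:target-approx}, because $\gamma Z_N$ is bounded below on
$I$ and varies with $s$ by a factor of at most $e^{\eps/2}$.
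\end{proof}

\subsection{Semicontinuity is the only constraint}
\begin{theorem}[Universality]
\label{thm:main}
Consider the feedback problem \eqref{eq:sde}--\eqref{eq:value} with any
$d\ge1$, any $\mu_0$ and any $\theta>0$. For $F:\Delta\to[0,\infty]$ the
following are equivalent:

(a) $F$ is lower semicontinuous;

(b) for every $\eps>0$ there are probability measures $\nu_1,\dots,\nu_n$ whose
mixtures $\mu_s:=\sum_is_i\nu_i$ satisfy
\[
F(s)-\eps\le\cJ_\theta(\mu_s)\le F(s)+\eps\qquad\text{for all }s\in\Delta .
\]
In (b) the $\nu_i$ can be chosen with smooth positive densities such that
$\nu_i\le e^\eps\nu_{i'}$ for all $i,i'$ and $\cJ_0(\mu_s)\le\eps$ for all $s$.
They can also be chosen with finite second moment if $\mu_0$ has one.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lsc}, $s\mapsto\cJ_\theta(\mu_s)$ is lower
semicontinuous. Uniform limits inherit this, so (b) implies (a). Assume (a),
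and let $\eps\in(0,1)$ and $\eps_j:=2^{-j}\eps$.

\emph{Step 1: the targets.} The nonnegative lower semicontinuous function
$e^{\theta F}-1$ is a countable sum of nonnegative continuous functions. Adding
$\eps_j$ to the $j$th one gives positive continuous $G_j$ with
\[
1+\sum_{j\ge1}G_j=e^{\theta F}+\eps .
\]
Choose $M_j\uparrow\infty$ with $\eps e^{\theta M_j}\ge\sum_{i\le j}\max G_i$.
Let $I_j:=L_j\ee+(0,1)^d$, where $L_0:=0$ and $L_j\ge2(L_{j-1}+1)$ is chosen
inductively in Step~2. As $L_j\to\infty$, the mass $w_j:=\gamma(I_j)$ tends to
zero. It is eventually at least $e^{-L_j^2}$, because $\mu_0$ charges some
ball.

Apply Proposition~\ref{prop:block} to $(G_j,\eps_j,I_j,M_j)$ with
$t_*=1-\frac1{160}$. Call the resulting constant $C_j$, the densities
$\mu_{j,s}$ and the feedbacks $\bar u_j$. Let $\mu_s$ equal $\mu_{j,s}$ on each
$I_j$ and $\gamma$ elsewhere. This is a smooth positive probability density,
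affine in $s$, and $\mu_s\le e^\eps\mu_{s'}$. It differs from $\gamma$ by
moving mass within unit cubes, which gives the claim on moments. Let $\nu_i$ be
its values at the vertices of $\Delta$.

\emph{Step 2: the upper bound.} Put $u^{(J)}:=\sum_{j\le J}\bar u_j$. The cubes
are disjoint, so the Fokker--Planck equations superpose. The marginals of
$u^{(J)}$ are those of $\bar u_j$ on $I_j$, $j\le J$, and are $\gamma_t$
elsewhere. Hence its mean energy is at most $\sum_j\eps_j=\eps$, and its
terminal law converges to $\mu_s$ as $J\to\infty$.

Drive the feedbacks $u^{(J)}$, $u^{(J-1)}$ and $\bar u_J$ by the same
$(X_0,W)$, and call their energies $K^{(J)}$, $K^{(J-1)}$ and $\bar K_J$. Let
$D$ be the event that $\ee\cdot W$ oscillates by at least $L_J/2$ on $[t_*,1]$.
Then
\[
\PP(D)\le\PP\Bigl(\sup_{t\ge t_*}|\ee\cdot(W_t-W_{t_*})|\ge L_J/4\Bigr)
\le2e^{-5L_J^2}.
\]
The drift $u^{(J)}$ vanishes on the slab $L_J/2\le\ee\cdot x\le L_J$, which
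separates $I_J$ from the earlier cubes. Off $D$, its solution cannot cross the
slab during $[t_*,1]$. By pathwise uniqueness it then coincides with one of the
other two solutions and has the same energy. Therefore
\[
e^{\theta K^{(J)}}-1\le\bigl(e^{\theta K^{(J-1)}}-1\bigr)
+\bigl(e^{\theta\bar K_J}-1\bigr)+\one_D\prod_{j\le J}C_jw_j^{-4}.
\]
The constant $C_J$ does not depend on $L_J$, and $w_J^{-4}\le e^{4L_J^2}$. We
can thus choose $L_J$, independently of $s$, so that the last term has mean at
most $\eps_J$. By induction,
$\EE e^{\theta K^{(J)}}\le1+\sum_{j\le J}(G_j(s)+2\eps_j)$.
Proposition~\ref{prop:lsc} now gives $\cJ_0(\mu_s)\le\eps$ and
\[
e^{\theta\cJ_\theta(\mu_s)}\le e^{\theta F(s)}+3\eps
\le(1+3\eps)\,e^{\theta F(s)} .
\]

\emph{Step 3: the lower bound.} Let $u$ be any feedback with terminal law
$\mu_s$ and $R:=\EE e^{\theta K}<\infty$. Let $j_0\ge0$ be the number of
indices with $M_j<\EE K$. If $j_0\ge1$, then $R\ge e^{\theta M_{j_0}}$ by
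Jensen's inequality. In all cases
\[
\eps R\ge\sum_{j\le j_0}G_j(s).
\]
For $j>j_0$, Proposition~\ref{prop:block}(i) applies. The events
$\{X_1\in I_j\}$ are disjoint, so
\[
R\ge1+\sum_{j>j_0}\bigl(G_j(s)-\eps_j\bigr).
\]
Adding the two bounds gives $(1+\eps)R\ge e^{\theta F(s)}$. In particular no
such feedback exists when $F(s)=\infty$. We have shown that
$F(s)-\eps/\theta\le\cJ_\theta(\mu_s)\le F(s)+3\eps/\theta$, and (b) follows on
decreasing $\eps$.
\end{proof}

\subsection{Two consequences}
Both corollaries hold in the setting of Theorem~\ref{thm:main}.

\begin{corollary}[Finite-risk sets]
\label{cor:sets}
A subset of $\Delta$ has the form
$\{s:\cJ_\theta(\sum_is_i\nu_i)<\infty\}$ if and only if it is a countable
union of closed sets. In particular, there are smooth positive targets
$\nu_1,\nu_2$ such that, for $s\in[0,1]$,
\[
\cJ_\theta\bigl(s\nu_1+(1-s)\nu_2\bigr)<\infty\iff s\in\mathbb Q .
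\]
\end{corollary}

\begin{proof}
The sublevel sets of $s\mapsto\cJ_\theta(\mu_s)$ are closed by
Proposition~\ref{prop:lsc}. Conversely, given closed sets
$E_1\subset E_2\subset\cdots$, apply Theorem~\ref{thm:main} to the lower
semicontinuous function $F(s):=\inf\{j:s\in E_j\}$.
\end{proof}

A functional is \emph{quasi-convex} if its value at a mixture of two points
never exceeds the larger of its values at those points. Every convex functional
is quasi-convex, and so is every R\'enyi divergence from a fixed reference.

\begin{corollary}[No convex dual]
\label{cor:dual}
For every $\eps>0$ there are smooth positive targets $\nu_1,\nu_2$ with
\begin{equation}
\label{eq:pair}
\cJ_\theta(\nu_1)\le\eps,\qquad\cJ_\theta(\nu_2)\le\eps,\qquad
\cJ_\theta\bigl(s\nu_1+(1-s)\nu_2\bigr)=\infty\quad(0<s<1).
\end{equation}
Consequently there is no quasi-convex functional $\mathsf D$ of path laws and
no nondecreasing $\Phi$, even depending on $\theta$ and $\mu_0$, such that
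\begin{equation}
\label{eq:dual}
\cJ_\theta(\mu)=\Phi\Bigl(\inf_{Q:\,Q_0=\mu_0,\,Q_1=\mu}\mathsf D(Q)\Bigr)
\end{equation}
for all smooth positive targets $\mu$. The two sides cannot even equal
$+\infty$ on the same set of such targets.
\end{corollary}

\begin{proof}
Take $n=2$, with $F=0$ at the two vertices and $F=\infty$ elsewhere. Mixing
path laws mixes their terminal marginals, so the right side of \eqref{eq:dual}
is quasi-convex in $\mu$. If it is less than $+\infty$ at $\nu_1$ and $\nu_2$,
the same holds at every mixture.
\end{proof}

Taking $\mathsf D=\operatorname{KL}(\cdot\,\|R)$ and $\Phi$ affine extends
\cite[Prop.~4]{behjoo} to every $\theta>0$, every dimension and every
reference $R$, for each fixed initial law.

\begin{remark}[Scope]
The tolerance in Theorem~\ref{thm:main} cannot be zero for every $F$. By
Proposition~\ref{prop:lsc}, $\cJ_\theta(\nu)=0$ forces $\nu=\gamma$, so a value
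that vanishes at all vertices vanishes on $\Delta$. The theorem also fails at
$\theta=0$, where the value is convex. Adding a bounded running potential $V$
to the cost changes the value by at most $\sup|V|$. Corollary~\ref{cor:sets}
and the failure of \eqref{eq:dual} therefore persist for every such $V$.
\end{remark}

\section{What restores convexity}
\label{sec:memory}

Let $\cJ^{\rm ad}_\theta$ be the value \eqref{eq:value} when the control may be
any progressively measurable process, on any filtered space carrying $X_0$ and
the Brownian motion $W$.

\begin{proposition}[One bit of memory]
\label{prop:memory}
For $\theta>0$ the map $\mu\mapsto e^{\theta\cJ^{\rm ad}_\theta(\mu)}$ is
convex. Each mixture in \eqref{eq:pair} has infinite risk under every feedback
that reaches it, but is reached with risk at most $\eps$ by a controller that
remembers one coin toss made at time zero.
\end{proposition}

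\begin{proof}
Toss an independent coin with bias $s$ and run one of two controls according to
the outcome. Both the terminal law and $\EE e^{\theta K}$ are then averaged
with weights $s$ and $1-s$. This proves convexity. For the second claim, use
the optimal feedbacks for $\nu_1$ and $\nu_2$ given by
Proposition~\ref{prop:lsc}.
\end{proof}

It is remarked in~\cite{behjoo} that the hard value cannot be written as a
linear program, and this is attributed to the dependence of the exponent on the
controlled law. Corollary~\ref{cor:dual} proves the conclusion for every
minimising linear program in which the target enters only as the right side of
linear constraints, since the value of such a program is convex in the target.
Proposition~\ref{prop:memory} shows that the non-convexity requires the Markov
restriction, because it disappears under the same cost once memory is allowed.

\section{Conclusion}
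\label{sec:conclusion}

For Brownian dynamics under Markov feedback and any $\theta>0$, the
restrictions of the hard value to simplices of targets have as their uniform
limits exactly the lower semicontinuous functions with values in $[0,\infty]$.
A duality theory with a value convex in the target must therefore give the
controller memory or restrict the targets. We leave open whether every strictly
positive lower semicontinuous function is attained without error, how much
convexity survives under uniform bounds on the derivatives of the target, and
which functions arise from the fixed-point value of~\cite{behjoo}.

\end{document}
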